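# The instantaneous firing rate of a time-rescaled spike train is unbiased only for constant and hyperbolic rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reciprocal of the interspike interval containing a given time is an unbiased estimate of a steady firing rate. It is mostly used, however, when the rate is changing. We ask for which time courses it remains unbiased, and answer the question for spike trains obtained by deterministic time rescaling of a stationary point process. This class includes the inhomogeneous Poisson, gamma and inverse Gaussian models. The rate is assumed to be positive and locally integrable, with infinitely many expected spikes in both the past and the future. We prove that the instantaneous rate is unbiased at almost all times if and only if the reciprocal of the firing rate is an affine function of time. The answer does not depend on the distribution of the intervals or on their correlations. We also prove a local version. Provided that the mean phase within the current interval stays away from 0 and 1, the local distance of the rate from this family is bounded by a constant multiple of the integrated absolute bias in a surrounding window, plus a term that vanishes as the window grows.

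## 1. Introduction

One of the simplest ways to display a neuronal response is to plot, at each time $t$, the reciprocal length $X(t)$ of the interspike interval (ISI) containing $t$. This *instantaneous firing rate* (Bessou et al., 1968) requires no bin width or bandwidth. Its relation to the count-based firing rate $\lambda(t)$ is less simple. Reciprocal ISIs averaged over spikes overestimate the rate (Lansky et al., 2004; see also Qin et al., 2026). If the ISI is selected by a fixed observation time, length bias cancels this effect, and $\mathbb E X(t)=\lambda$ in the steady state (Kostal et al., 2018). Kostal and Kovacova (2025) built moment and maximum-likelihood estimators on this observation, and applied them to time-dependent responses on the grounds that $X(t)$ depends on a single ISI.

A single ISI still extends over a time in which the rate may change, and less is known about that case. Knight (1972) related single-neuron and population rates for weakly modulated firing. In spatial statistics, the analogous Voronoi estimator is unbiased for homogeneous Poisson processes and approximately unbiased for inhomogeneous ones (Barr and Schoenberg, 2010). The closest exact result that we know is due to van Lieshout (2009, Theorem 7). She expressed the mean of the Delaunay estimator for an inhomogeneous Poisson process on an interval in terms of integrals, and evaluated them for a constant rate. To our knowledge, the time-varying rates for which such estimators are exactly unbiased have not been determined.

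The aim of this paper is to determine them for time-rescaled stationary spike trains, under the assumptions of Section 2.1. Besides the constants there is exactly one family,

$$\lambda(t)=\frac{\text{const}}{|t-t_*|},$$

on either side of a time $t_*$. The result i) holds for every ISI distribution with a finite mean, ii) allows dependent ISIs, iii) needs no smoothness or boundedness of $\lambda$, and iv) has a quantitative counterpart in finite time windows. It also settles the same question for the Delaunay estimator on the line, in the absence of edge effects.

We first describe the model and express the mean instantaneous rate in rescaled time. In the results section we derive general properties of the bias and state the classification and its local version (Theorems 1 and 2). We then prove both theorems and apply the results to specific estimators. Finally, we discuss the limitations and show by an example that the time-rescaling assumption cannot be dropped.

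## 2. Methods

### 2.1. Time-rescaled spike trains

Let $\dots<U_0<U_1<\dots$ be a stationary simple point process on $\mathbb R$ with unit intensity, almost surely non-empty. Let $F$ be the distribution of its typical (Palm) interval $Y$, so that $Y>0$ and $\mathbb EY=1$. Neither independence nor ergodicity is assumed. We write

$$\psi(L)=\mathbb E\big[Y\,1\{Y>L\}\big],\tag{1}$$

which tends to zero as $L\to\infty$.

Let $J$ be an open time interval, possibly unbounded, and let $\lambda:J\to(0,\infty)$ be locally integrable. Fix a reference time $t_0\in J$. We assume that

$$\Lambda(t)=\int_{t_0}^t\lambda(s)\,ds\quad\text{maps }J\text{ onto }\mathbb R,\tag{2}$$

so that every time lies in a complete ISI. The spike times are $S_i=T(U_i)$, where $T=\Lambda^{-1}$. The spike count then satisfies $\mathbb EN(s,t]=\int_s^t\lambda$, so $\lambda$ is the trial-averaged firing rate. For renewal $\{U_i\}$ this is the usual construction of rate-modulated firing (Berman, 1981; Reich et al., 1998).

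A change of variables shows that $T$ is locally absolutely continuous, with derivative

$$g(u)=\frac1{\lambda(T(u))}.\tag{3}$$

Throughout, $t$ denotes real time and $u$ rescaled time.

### 2.2. Instantaneous rate and phase

For $S_i\le t<S_{i+1}$ define the instantaneous ISI, rate and phase by

$$Z(t)=S_{i+1}-S_i,\qquad X(t)=\frac1{Z(t)},\qquad \Theta(t)=\frac{t-S_i}{Z(t)}.\tag{4}$$

Put $m(t)=\mathbb EX(t)$ and $\theta(t)=\mathbb E\Theta(t)$. The moment estimator of Kostal and Kovacova (2025) averages $X(t)$ over $n$ independent trials. Its bias is $m(t)-\lambda(t)$ for every $n$.

By stationarity, the mean measure of the intervals $[U_i,U_{i+1})$, on the set of all intervals $I=[a,a+y)$, is

$$\mu(dI)=da\,F(dy),\qquad\text{with}\quad \mu\{I\ni u\}=\mathbb EY=1\tag{5}$$

(Daley and Vere-Jones, 2008, Ch. 13). The letters $a$ and $y$ always denote the left endpoint and the length of $I$. The duration of $I$ in real time is $G(I)=\int_Ig$. The uniform distribution on $T(I)$ has, in rescaled time, the density

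$$p_I(u)=\frac{g(u)\,1_I(u)}{G(I)}.\tag{6}$$

We use the same symbol for a density and its measure. For $t=T(u)$, Eq. (5) gives

$$\frac{m(t)}{\lambda(t)}=\int p_I(u)\,\mu(dI),\qquad \theta(t)=\int_{I\ni u}p_I\big((-\infty,u)\big)\,\mu(dI).\tag{7}$$

In particular, $0<\theta(t)<1$.

### 2.3. Hyperbolic rates

We call a rate *hyperbolic* if it has the form

$$h(t)=\frac1{k+c\,(t-t_0)},\qquad k>0,\quad c\in\mathbb R.\tag{8}$$

Constants are included as the case $c=0$. The dimensionless parameter $c$ is the slope of the local mean ISI, $1/h$. The *natural domain* of $h$ is the set where the denominator is positive, and Eq. (2) holds on it.

For $\lambda=h$ we have $g(u)=ke^{cu}$, and $p_I$ becomes

$$q_I(u)=\frac{e^{cu}\,1_I(u)}{\int_Ie^{cv}\,dv}.\tag{9}$$

On $I$ we have $q_I\ge e^{-|c|y}/y$. The substitution $s=u-a$ gives, for every $u$,

$$\int q_I(u)\,\mu(dI)=\int F(dy)\int_0^y\frac{e^{cs}\,ds}{\int_0^ye^{cv}\,dv}=1,\tag{10}$$

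$$\kappa(c):=\int_{I\ni u}q_I\big((-\infty,u)\big)\,\mu(dI)=\mathbb E\big[Y\chi(cY)\big],\tag{11}$$

where $\chi(z)=1/z-1/(e^z-1)$ and $\chi(0)=1/2$. Since

$$\chi'(z)=\frac1{4\sinh^2(z/2)}-\frac1{z^2}<0\qquad(z\neq0),$$

the function $\chi$ decreases continuously from 1 to 0. By dominated convergence, $\kappa$ is a decreasing bijection of $\mathbb R$ onto $(0,1)$. Every possible mean phase therefore corresponds to exactly one slope $c$.

## 3. Results

Unless stated otherwise, the assumptions of Section 2.1 are in force.

### 3.1. General properties of the bias

The sum of the spike count and the phase is continuous, with derivative $X$ between spikes. Taking expectations,

$$\int_s^t(m-\lambda)=\theta(t)-\theta(s).\tag{12}$$

Hence $m$ is locally integrable, and the signed bias accumulated over any window is less than one spike. The instantaneous rate is unbiased almost everywhere precisely when the mean phase is constant.

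Next, define the nonnegative symmetric kernel

$$\mathcal K(t,s)=\int\frac{1\{\Lambda(t)\in I,\ \Lambda(s)\in I\}}{y\,G(I)}\,\mu(dI).$$

The set $T(I)$ has length $G(I)$, and the integral of $\lambda$ over it is $y$. It follows that

$$\int_J\mathcal K(t,s)\,ds=1,\qquad\int_J\mathcal K(t,s)\,\lambda(s)\,ds=m(t).\tag{13}$$

Thus $m$ is a doubly stochastic average of $\lambda$, with weights that depend on $\lambda$. In particular, for every convex $\varphi\ge0$, Jensen's inequality gives

$$\inf\lambda\le m(t)\le\sup\lambda,\qquad\int_J\varphi(m)\,dt\le\int_J\varphi(\lambda)\,dt.\tag{14}$$

The instantaneous rate cannot overshoot the peak of a response on average.

### 3.2. Rates that are estimated without bias

**Theorem 1.** *The equality $m=\lambda$ holds almost everywhere on $J$ if and only if $\lambda$ agrees almost everywhere with a hyperbolic rate, Eq. (8), whose natural domain is $J$. In particular, if $J=\mathbb R$ or if $\lambda$ is bounded, the instantaneous rate is unbiased only when $\lambda$ is constant.*

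Sufficiency is immediate: a hyperbolic rate has $p_I=q_I$, and Eqs. (7) and (10) give $m=\lambda$. Necessity is proved in Section 3.3.

A recording covers only a part of the time axis, so we also give a local statement. Let

$$W_R=T([-R,R]),\qquad\beta(R)=\int_{W_R}|m-\lambda|\,dt.\tag{15}$$

The window $W_R$ contains $R$ expected spikes on each side of $t_0$. For $c_0\ge0$ put

$$\omega(R)=\inf_{L>0}\left\{\psi(L)+\exp\left(-\frac{R\,e^{-c_0L}}{128L}\right)\right\}.\tag{16}$$

This function depends only on $F$ and $c_0$, and $\omega(R)\to0$ as $R\to\infty$.

**Theorem 2.** *For every $F$, $c_0\ge0$ and $\ell>0$ there is a constant $C=C(F,c_0,\ell)$ with the following property. If*

$$\kappa(c_0)\le\theta(t_0)\le\kappa(-c_0),\tag{17}$$

*then for all $R>0$*

$$\inf_h\int_{W_\ell}|\lambda-h|\,dt\le C\,\big[\beta(R)+\omega(R)\big],\tag{18}$$

*where the infimum is over hyperbolic rates that are positive on $W_\ell$.*

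Nothing is assumed about the bias outside $W_R$. Three comments help to interpret the bound.

1. Eq. (17) holds for some $c_0$ for every rate. If $\sup\lambda/\inf\lambda\le r$, then $p_I\ge1/(ry)$ on $I$, and Eq. (7) gives $1/(2r)\le\theta\le1-1/(2r)$. A single $c_0$ then serves for all such rates and all $t_0$.

2. If $Y$ is bounded, $\omega(R)$ decays exponentially. For the Poisson neuron, $\psi(L)=(1+L)e^{-L}$. When $c_0>0$, the choice $e^{c_0L}=R/(\log R)^3$ gives $\omega(R)\le R^{-1/c_0+o(1)}$.

3. The first power of $\beta$ is optimal. Take $\lambda=1+\epsilon1_{[0,1]}$ with $0<\epsilon\le1$, $t_0=0$ and $\ell=3$. Eq. (14) with $\varphi(x)=|x-1|$ gives $\beta(R)\le2\epsilon$ for all $R$. Every $h$ is monotone, so comparing $[0,1]$ with the appropriate adjacent unit interval shows that the left side of Eq. (18) is at least $\epsilon$.

### 3.3. Proof of Theorems 1 and 2

Unbiasedness says that $p_I(u)\,du\,\mu(dI)$ has marginals $du$ and $\mu$. This is an infinite-mass version of the matrix scaling problem of Sinkhorn (1964). For finite positive matrices the scaled matrix is unique. Here Eq. (10) supplies a different solution for every $c$.

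We therefore compare $\lambda$ with the hyperbolic rate that has the same mean phase at $t_0$. The proof combines a monotonicity argument, of the kind used in the finite problem, with the covering argument behind the Hardy–Littlewood maximal inequality and a hole-filling iteration (Widman, 1971).

Assume Eq. (17), and choose $c$ with $\kappa(c)=\theta(t_0)$, so that $|c|\le c_0$. Put

$$w(u)=g(u)e^{-cu},\qquad\sigma_I=p_I-q_I,\qquad\bar w_I=\int w\,q_I\,du.$$

Then $0<\bar w_I<\infty$ and $p_I=w\,q_I/\bar w_I$. We must show that $w$ is nearly constant.

#### 3.3.1. Level sets

Fix $k>0$ and a measurable set $A$ with $\{w>k\}\subset A\subset\{w\ge k\}$. We call $A$ an *upper set at level $k$*, and write

$$d(I)=\sigma_I(A).$$

All bounds below are uniform in $k$ and $A$. For a given $I$ let $\alpha=q_I(A)$, and define the nonnegative numbers

$$P=\frac1{\bar w_I}\int_A(w-k)\,q_I\,du,\qquad Q=\frac1{\bar w_I}\int_{A^c}(k-w)\,q_I\,du.$$

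Then

$$P-Q=1-\frac k{\bar w_I},\qquad\sigma_I(u)=\left[\frac{w(u)-k}{\bar w_I}-P+Q\right]q_I(u).\tag{19}$$

Integration over $A$ gives

$$d(I)=(1-\alpha)P+\alpha Q\ge0.\tag{20}$$

For measurable $D\subset A$, Eq. (19) yields $-\alpha P\le\sigma_I(D)\le P+\alpha Q$. For $D\subset A^c$ it yields $-Q-(1-\alpha)P\le\sigma_I(D)\le(1-\alpha)Q$. Comparing with Eq. (20), we obtain

$$q_I(B^c)\,|\sigma_I(D)|\le d(I)\qquad\text{for }B\in\{A,A^c\},\ D\subset B.\tag{21}$$

#### 3.3.2. A balance equation

Let $b(u)=\int\sigma_I(u)\,\mu(dI)$. By Eqs. (7) and (10), $b=m/\lambda-1$ evaluated at $T(u)$, and so

$$\int_{-R}^R|b|\,du=\beta(R).$$

For measurable $B\subset\mathbb R$ define the flux across a point $x$ by

$$\Phi_B(x)=\int_{I\ni x}\sigma_I\big(B\cap(x,\infty)\big)\,\mu(dI).$$

Eq. (5) gives $|\Phi_B|\le1$. For $a\le u$ and $x_1<x_2$,

$$1\{x_1<a\le x_2\}=1\{x_1<u\le x_2\}+1\{a\le x_2<u\}-1\{a\le x_1<u\}.$$

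Each of these four sets has finite measure under both $p_I(u)\,du\,\mu(dI)$ and $q_I(u)\,du\,\mu(dI)$. We may therefore integrate against $1_B(u)\sigma_I(u)\,du\,\mu(dI)$, which gives

$$\int_{x_1<a\le x_2}\sigma_I(B)\,\mu(dI)=\int_{B\cap(x_1,x_2]}b\,du+\Phi_B(x_2)-\Phi_B(x_1).\tag{22}$$

For $B=\mathbb R$ the left side vanishes. Moreover, $\Phi_{\mathbb R}(0)=\kappa(c)-\theta(t_0)=0$ by the choice of $c$. Hence

$$|\Phi_{\mathbb R}(x_1)|+|\Phi_{\mathbb R}(x_2)|\le\beta(R)\qquad\text{for }-R\le x_1\le0\le x_2\le R.\tag{23}$$

For $B=A$, Eq. (22) gives the preliminary bound

$$\int_{|a|\le R}d(I)\,\mu(dI)\le\beta(R)+2.\tag{24}$$

The next two steps replace the constant 2 by a small quantity.

#### 3.3.3. Points with a small flux

Fix $L>0$ and put $M=\frac52e^{c_0L}$. We claim that every open interval $K$ of length $16L$ contains a point $x$ with

$$|\Phi_A(x)|\le|\Phi_{\mathbb R}(x)|+\psi(L)+M\int_{a\in K}d(I)\,\mu(dI).\tag{25}$$

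Choose $B\in\{A,A^c\}$ with $|B\cap K|\le8L$, where $|\cdot|$ denotes Lebesgue measure. Call an open interval $H\subset K$ *crowded* if $|H\setminus B|<|H|/5$. In that case $|H\setminus B|<|H\cap B|/4$. Let $\mathcal O$ be the union of all crowded intervals.

A compact subset of $\mathcal O$ has a finite cover by crowded intervals $H_j$. In a minimal such cover, no point belongs to more than two intervals. The compact set therefore has measure at most

$$|B\cap K|+\sum_j|H_j\setminus B|\le|B\cap K|+\tfrac24|B\cap K|\le12L.$$

Thus $|\mathcal O|\le12L$. Let $\Gamma$ be the set of points of $K\setminus\mathcal O$ at distance greater than $L$ from both ends of $K$. Then $|\Gamma|\ge2L$.

Suppose that $x\in\Gamma$ lies in the interior of an interval $I$ of length $y\le L$. This interior is contained in $K$ and is not crowded. So $|I\setminus B|\ge y/5$, and consequently $q_I(B^c)\ge e^{-c_0L}/5$. The intervals of length greater than $L$ that contain $x$ have $\mu$-measure $\psi(L)$, and those with $a=x$ have measure zero. Eq. (21) now gives

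$$|\Phi_B(x)|\le\psi(L)+5e^{c_0L}\int_{I\ni x,\ y\le L}d(I)\,\mu(dI).$$

The last integral, integrated over $x\in\Gamma$, is at most $L\int_{a\in K}d(I)\,\mu(dI)$. At some $x\in\Gamma$ it is therefore at most $\frac12\int_{a\in K}d(I)\,\mu(dI)$. Since $\Phi_A+\Phi_{A^c}=\Phi_{\mathbb R}$, Eq. (25) follows for either choice of $B$.

#### 3.3.4. Iteration

We now show that every upper set satisfies

$$\int_{|a|\le R/2}d(I)\,\mu(dI)\le\eta,\qquad\eta:=4\,[\beta(R)+\omega(R)].\tag{26}$$

Fix $L>0$. By Eq. (16), it suffices to bound the left side by

$$\varepsilon+4\exp\left(-\frac{Re^{-c_0L}}{128L}\right),\qquad\varepsilon:=2\beta(R)+2\psi(L).\tag{27}$$

If $R<64L$, this follows from Eq. (24), because $4e^{-1/2}>2$.

Let $R\ge64L$. Put

$$\mathcal E_j=\int_{|a|\le16Lj}d(I)\,\mu(dI),\qquad j_0=\left\lceil\frac R{32L}\right\rceil,\qquad j_1=\left\lfloor\frac R{16L}\right\rfloor.$$

For $0\le j<j_1$, choose $x_2\in(16Lj,16L(j+1))$ and $x_1\in(-16L(j+1),-16Lj)$ that satisfy Eq. (25). Apply Eq. (22) with $B=A$, and use Eq. (23) and $d\ge0$. The result is

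$$\mathcal E_j\le\varepsilon+M(\mathcal E_{j+1}-\mathcal E_j),$$

or equivalently

$$\mathcal E_j-\varepsilon\le\frac M{1+M}\,(\mathcal E_{j+1}-\varepsilon).$$

Eq. (24) gives $\mathcal E_{j_1}-\varepsilon\le2$. We also have $M/(1+M)\le\exp(-e^{-c_0L}/4)$ and $j_1-j_0\ge R/(32L)-2\ge0$. Therefore

$$\mathcal E_{j_0}\le\varepsilon+2e^{1/2}\exp\left(-\frac{Re^{-c_0L}}{128L}\right).$$

Since $16Lj_0\ge R/2$, this gives the bound in Eq. (27) and proves Eq. (26).

#### 3.3.5. From level sets to the firing rate

In this step, all constants, including those in $O(\cdot)$, depend only on $F$, $c_0$ and $\ell$.

Choose $0<y_0<y_1$, depending only on $F$, such that $f_0=F([y_0,y_1])>0$, and put $\rho=y_0/2$. The intervals

$$H_i=(i\rho/2,\ i\rho/2+\rho),\qquad|i|\le i_0:=\lceil2\ell/\rho\rceil,$$

cover $(-\ell,\ell)$. Suppose that $R\ge R_0:=(i_0+2)\rho+2y_1$ and that $\eta\le\eta_0$, where $\eta_0>0$ is a sufficiently small constant.

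Let $k_i\in(0,\infty)$ be the smallest median of $w$ on $H_i$. Splitting the set $\{w=k_i\}$ if necessary, choose an upper set $A$ at level $k_i$ with $|A\cap H_i|=\rho/2$.

The intervals $I\supset H_i$ with $y\in[y_0,y_1]$ satisfy $|a|\le R/2$, and they have $\mu$-measure at least $f_0\rho$. By Eq. (26), one of them has $d(I)\le\eta/(f_0\rho)$. On this interval $q_I\ge\delta:=e^{-c_0y_1}/y_1$, so both $\alpha$ and $1-\alpha$ are at least $\delta\rho/2$. Eq. (20) yields

$$P+Q\le\frac{2\eta}{f_0\delta\rho^2}.$$

For small $\eta_0$ this is at most $1/2$, and Eq. (19) gives $\bar w_I/k_i\le2$. Hence

$$\int_{H_i}\left|\frac w{k_i}-1\right|du\le\frac{\bar w_I}{\delta k_i}\,(P+Q)=O(\eta).\tag{28}$$

Consecutive intervals $H_i$ overlap in length $\rho/2$. By Eq. (28), the overlap contains a point at which both $w/k_i$ and $w/k_{i+1}$ equal $1+O(\eta)$. Thus $k_{i+1}/k_i=1+O(\eta)$. The number of intervals is bounded, so $k_i/k_0=1+O(\eta)$ for all $|i|\le i_0$, and

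$$\int_{-\ell}^{\ell}\left|\frac w{k_0}-1\right|du=O(\eta).\tag{29}$$

Note that $k_0$ depends on neither $R$ nor $\ell$. Since $T'=we^{cu}$, we also have the identity

$$k_0+c\,(T(u)-t_0)=k_0e^{cu}+ck_0\int_0^u\left(\frac{w(v)}{k_0}-1\right)e^{cv}\,dv.\tag{30}$$

*Completion of Theorem 1.* Suppose that $m=\lambda$ almost everywhere, and take $c_0=|\kappa^{-1}(\theta(t_0))|$. Then $\beta(R)=0$ for all $R$, so $\eta\to0$ as $R\to\infty$. Eq. (29), applied for every $\ell$, shows that $w=k_0$ almost everywhere. By Eq. (30),

$$k_0+c\,(T(u)-t_0)=k_0e^{cu}\quad\text{for all }u,$$

and the right side equals $1/\lambda(T(u))$ for almost all $u$. As $T$ maps null sets to null sets, $\lambda$ is almost everywhere hyperbolic. Finally, $T'=k_0e^{cu}$ shows that $J=T(\mathbb R)$ is its natural domain. ∎

*Completion of Theorem 2.* Let $R\ge R_0$ and $\eta\le\eta_0$, and take $h$ from Eq. (8) with $k=k_0$. By Eqs. (29) and (30), $1/h(T(u))=k_0e^{cu}(1+O(\eta))$ uniformly in $|u|\le\ell$. So $h$ is positive on $W_\ell$, and

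$$\int_{W_\ell}|\lambda-h|\,dt=\int_{-\ell}^\ell\big|1-g(u)\,h(T(u))\big|\,du=\int_{-\ell}^\ell\left|1-\frac w{k_0}\big(1+O(\eta)\big)\right|du=O(\eta).$$

It remains to consider $\eta>\eta_0$ or $R<R_0$. Treating $L\le1/2$ and $L>1/2$ separately in Eq. (16) shows that $\omega(R)\ge\min(1/2,\,e^{-R/64})$. In both cases $\eta$ is thus bounded below by a positive constant. The left side of Eq. (18) is at most $2\ell$, as is seen by letting a constant $h$ tend to zero. Enlarging $C$ finishes the proof. ∎

### 3.4. Consequences for firing rate estimators

#### 3.4.1. The moment estimator

By the law of large numbers, the moment estimator $\hat\lambda_m(t)$ converges to $m(t)$ as the number of trials grows. It is therefore consistent at almost all times exactly for the rates in Theorem 1. For these rates $\mathbb EX(t)^2=\lambda(t)^2\int q_I(u)^2\,\mu(dI)$, and direct integration gives

$$\operatorname{MSE}\big(\hat\lambda_m(t)\big)=\frac{\lambda(t)^2}n\left(\mathbb E\left[\frac c2\coth\frac{cY}2\right]-1\right).\tag{31}$$

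The error is finite if and only if $\mathbb E(1/Y)<\infty$. At $c=0$ the expectation is read as $\mathbb E(1/Y)$, which recovers the steady-state formula of Kostal and Kovacova (2025).

#### 3.4.2. The maximum-likelihood estimators

Suppose that $\mathbb EY^2=1+C_V^2$ is finite and known. The bias-corrected maximum-likelihood estimator of Kostal and Kovacova (2025, Eqs. 42 and 49) and its almost sure limit are

$$\frac{(n-1)C_V^2+n}{\sum_{j=1}^nZ_j(t)}\ \longrightarrow\ \lambda_\infty(t)=\frac{\mathbb EY^2}{\int_{I\ni\Lambda(t)}G(I)\,\mu(dI)}.\tag{32}$$

For a hyperbolic rate with $c\ne0$, the last denominator is $2\,\mathbb E[\cosh(cY)-1]/(c^2\lambda(t))$. Hence

$$\frac{\lambda_\infty(t)}{\lambda(t)}=\frac{c^2\,\mathbb EY^2}{2\,\mathbb E[\cosh(cY)-1]}<1.\tag{33}$$

For the Poisson neuron the ratio is $\max(1-c^2,0)$. The estimator that is efficient in the steady state is thus inconsistent for every non-constant rate at which the moment estimator is exact.

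Underestimation also occurs, on average over a cycle, for periodic responses. If $F$ has a density and $\lambda$ is periodic and not almost everywhere constant, then

$$\int_{\text{period}}\lambda_\infty\,dt<\int_{\text{period}}\lambda\,dt.\tag{34}$$

To prove this, note that $1/\lambda_\infty(T(u))$ is the mean of $G(I)/y$ under the probability measure $y\,\mu(dI)/\mathbb EY^2$ on $\{I\ni u\}$. Jensen's inequality gives

$$g(u)\,\lambda_\infty(T(u))\le\frac1{\mathbb EY^2}\int y^2p_I(u)\,\mu(dI).$$

The function $g$ has period $\Delta=\int_{\text{period}}\lambda\,dt$. By periodicity, $\int_0^\Delta du\int p_{[a,a+y)}(u)\,da=\Delta$ for each $y$. Integration over $u\in[0,\Delta]$ gives Eq. (34) with "$\le$".

Equality would require that, for almost every $u$, the ratio $G(I)/y$ equals a constant $\gamma(u)$ for $\mu$-almost all $I\ni u$. Points closer than $y_0$ share a set of intervals of positive measure, so $\gamma$ does not depend on $u$. Then $F$-almost every $y$ is a period of the continuous function $T(u)-\gamma u$. Since $F$ has a density, this function is constant. So $\lambda$ is constant almost everywhere, a contradiction.

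#### 3.4.3. Pooled trials and the Delaunay estimator

Because dependent ISIs are allowed, Theorem 1 applies to two further estimators.

First, pool $n$ independent trials into one spike train. The result is again a time-rescaled stationary process, with rate $n\lambda$. For every $n$, its instantaneous rate divided by $n$ is therefore unbiased for $\lambda$ exactly when $\lambda$ is hyperbolic.

Second, the Delaunay estimator on the line, in the form studied by van Lieshout (2009) and without edge effects, is

$$\hat\lambda_D(t)=\frac1{S_{i+1}-S_{i-1}}+\frac1{S_{i+2}-S_i},\qquad S_i<t<S_{i+1}.\tag{35}$$

Retain every second spike, choosing the parity by a fair coin. This produces a time-rescaled stationary process with rate $\lambda/2$ and mean instantaneous rate $\mathbb E\hat\lambda_D/2$. By Theorem 1, $\hat\lambda_D$ is also unbiased exactly when $\lambda$ is hyperbolic.

## 4. Discussion and conclusions

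The special role of hyperbolic rates comes from symmetry. The phase is unchanged by both shifts and dilations of the time axis. A constant rate makes the law of the spike train invariant under shifts, and a rate proportional to $1/|t-t_*|$ makes it invariant under dilations about $t_*$. In either case the mean phase is constant, and Eq. (12) gives zero bias. Theorem 1 shows that, for time-rescaled firing, the bias never vanishes identically without one of these symmetries.

Some assumption on the spike train is necessary, as the following example shows. Let a first train have spikes at $\xi+3j$ and $\xi+3j+1$, $j\in\mathbb Z$, with $\xi$ uniform on $[0,1/2]$. Its rate $\lambda_1\le2$ and its mean instantaneous rate $m_1$ have period 3, and both integrate to 2 over a period. The function $m_1$ equals 1 on $(1/2,1)$ and $1/2$ on $(3/2,3)$. Let a second train be a pacemaker of period 3 whose offset has the density $1/3+(m_1-\lambda_1)/9$. If the two trains are chosen with probabilities $1/10$ and $9/10$, then

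$$\lambda=m=\frac{m_1+3}{10},$$

which is periodic and not constant.

The Poisson neuron with a refractory period fixed in *real* time, used in the simulations of Kostal and Kovacova (2025), is in general not a time-rescaled process. Eq. (12) holds for it, but we have not classified its unbiased rates. We also do not claim that the remainder $\omega(R)$ in Theorem 2 is sharp.

For the model of Section 2.1, our conclusions are the following:

i) The mean instantaneous rate equals the firing rate at almost all times exactly when $1/\lambda$ is affine. Every non-monotone response has a bias that additional trials cannot remove.

ii) The conclusion is stable. Under Eq. (17), a small integrated absolute bias over a long window forces the rate near its center to be close to hyperbolic.

iii) The bias of the moment estimator is a form of smoothing. Its mean stays within the range of the true rate, and it misplaces less than one expected spike over any window.

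iv) The maximum-likelihood estimators in Eq. (32) do not preserve the spike count. With many trials they underestimate every non-constant hyperbolic rate. For ISI distributions with a density, they also underestimate the cycle average of every non-constant periodic rate.
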